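# Identification of dynamic demand for storable products with unobserved inventories and fixed effects

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves identification of a Hendel–Nevo model of consumer stockpiling from a short panel of purchases and prices. Forward-looking households choose among packages of different sizes and decide how much to consume. Inventories, consumption and needs are never observed. Package tastes, price sensitivity, average need and initial inventory have an unrestricted joint distribution with compact support. The main assumptions are logit purchase shocks, exogenous promotions that vary continuously, constant marginal utility when need is extreme, and need shocks with a real-analytic distribution of full support. I also require that packages are sometimes partly consumed and sometimes left untouched, and that price expectations affect the value of inventory. Seven periods then identify the discount factor, the distribution of need shocks, the storage cost of each package, and consumption utility on an explicit range. If the storage cost and the curved part of utility are also real analytic, seven periods identify both functions and the joint distribution of fixed effects and initial inventories. In that case, demand and welfare under alternative price processes are point identified. Identification is up to normalizations that do not affect behavior. The value function need not be concave.

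## 1 Introduction

Households buy storable goods on promotion and consume them later. The sales gained in a promotion therefore mix additional consumption with purchases that have only moved in time. The split determines the long-run price elasticities used in merger analysis and tax evaluation. The models of Erdem, Imai and Keane (2003) and Hendel and Nevo (2006) were built to measure it. Their state variable is the household's inventory, but they are estimated on data that record only purchases and prices.

A first difficulty is that both inventory and consumption are missing. When consumption is chosen, the law of motion of inventory is a decision rule, and it changes with the price process. Counterfactuals then depend on inventory in physical units and on the preferences that govern its use. Hendel and Nevo discuss informally which features of the data are informative about these objects. To my knowledge, there is no identification theorem for their model, even with identical households.

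A second difficulty is unobserved heterogeneity. A household may not buy because it dislikes the product, needs little of it, or entered the sample with a full pantry. Aguirregabiria (2022), building on Aguirregabiria, Gu and Luo (2021), identifies the structural parameters of a dynamic demand model with *Fixed Effects (FE)* in tastes. His key observation is that a transitory promotion changes current utility but not continuation values. In his model, households buy at most one unit, and the time since the last purchase stands in for inventory. He leaves open the choice of quantity and the identification of counterfactuals, which depend on the distribution of the fixed effects.

In this paper, I address both difficulties. The model has any finite set of package sizes, continuous inventory, random needs and endogenous consumption. Under Assumptions 1 to 3, with real-analytic utility and storage cost, seven periods identify the whole normalized structure. This includes the discount factor and the joint distribution of tastes, price sensitivity, average need and initial inventory. The discount factor, the distribution of need shocks, and parts of the utility and storage cost functions are identified without analyticity of these two functions.

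The proof rests on three observations. First, promotions identify the joint distribution over time of a household's purchase log-odds. Second, a household with a very strong need consumes all that it holds, so its log-odds measure its tastes and its inventory. Third, the log-odds of a household that is out of stock are monotone in its need, whatever the shape of the value function. They therefore reveal how much of a package it will carry forward. Comparing the last two measurements gives a functional equation whose only solution is the physical scale of inventory.

The assumptions have a cost. Prices must vary continuously, which excludes two-point Hi-Lo pricing. They may be correlated with the fixed effects only through the initial persistent state. Marginal utility must reach a ceiling, which excludes logarithmic utility. The discount factor is common to all households, and there are no switching costs. The conditional likelihood method of Aguirregabiria (2022) needs none of these restrictions.

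In the FE literature, Aguirregabiria and Carro (2021) identify average effects of lagged choices and durations. Dano, Honoré and Weidner (2026) obtain moment conditions for dynamic multinomial logit models with prices. In both papers the endogenous states are observed. Kasahara and Shimotsu (2009) and Bunting (2022) identify distributions of permanent types, finite and continuous respectively, also with observed dynamic states. Hu and Shum (2012) allow a scalar hidden Markov state under high-level injectivity conditions. Here a hidden state, a hidden action and multidimensional fixed effects are present together, and the injectivity is proved from the model. For stockpiling, Ching and Osborne (2020) study identification of the discount factor using storage costs that depend on the number of packages. I use price expectations, an exclusion restriction of the kind analyzed by Magnac and Thesmar (2002) and Abbring and Daljord (2020).

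Several tools are borrowed. Recovering a joint distribution of latent indices from excluded covariates follows Heckman and Navarro (2007), and Proposition 1 is a panel version of the mixed logit result of Fox, Kim, Ryan and Bajari (2012). Proposition 2 adapts the operator argument of Hu and Schennach (2008). The functional equation is related to transformation models (Ekeland, Heckman and Nesheim, 2004). The treatment of kinks is in the spirit of Clausen and Strub (2020).

Section 2 sets out the model. Section 3 states and proves the identification theorem. Section 4 covers estimation and counterfactuals, and Section 5 concludes.

## 2 Model

### 2.1 Basics

Time $t$ is calendar time, and I omit the household index. Each period the household chooses $y_t\in\{0,1,\dots,J\}$. Option $j\ge1$ is a package of some brand, with known size $x_j>0$ and price $p_t(j)$. A bundle of several units is an option with its own price. Option $0$ is no purchase, with $x_0=p_t(0)=0$. Option $J$ has the largest size, $\bar x\equiv x_J$.

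The household starts the period with inventory $I_t\ge0$ and consumes $c_t\in[0,I_t+x_{y_t}]$. Its next inventory is
$$I_{t+1}=I_t+x_{y_t}-c_t. \tag{1}$$
The analysis can be made conditional on observed household characteristics.

### 2.2 Utility

As in Hendel and Nevo (2006), per-period utility is
$$U_t=u(c_t+\nu_t)-C(I_{t+1})+\alpha(y_t)-\gamma\,p_t(y_t)+\varepsilon_t(y_t), \tag{2}$$
and the discount factor is $\delta\in[0,1)$. The household sees $\nu_t$, $p_t$ and $\varepsilon_t$ before it buys.

**(i) Consumption and storage.** A low value of $\nu_t=\mu+\eta_t$ is a strong need. The term $\mu$ is specific to the household, and the shock $\eta_t$ has distribution function $F$. Marginal utility equals a constant $\bar b>0$ when $c_t+\nu_t$ is below some threshold, and decreases above it. Thus a severe shortfall has a constant cost per unit. The function $C$ is the storage cost.

**(ii) Purchases.** The vector $\alpha\in\mathbb R^J$ contains the household's tastes, with $\alpha(0)=0$, and $\gamma>0$ is its price sensitivity. I call $\omega=(\alpha,\gamma,\mu)$ the household's *type*. The $\varepsilon_t(j)$ are independent mean-zero type I Extreme Value shocks.

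**(iii) A remark on normalization.** Subtract $bc_t$ from consumption utility, add $bx_j$ to $\alpha(j)$, and add $(1-\delta)bI$ to $C(I)$. By (1), discounted utility changes by $-bI_1$ along every feasible path. Behavior is therefore the same under every price process. In particular, purchase data cannot separate the linear part of the storage cost from tastes and marginal utility.

I take $b=\bar b$, which makes the ceiling on marginal utility zero. Units are then credited at the ceiling when they are bought, and $C$ includes the interest on this credit. A nondecreasing storage cost becomes one with slope at least $(1-\delta)\bar b>0$. By shifting $\mu$, I also place the threshold and the median of $\eta_t$ at zero.

**ASSUMPTION 1.**

*(A) The function $u:\mathbb R\to\mathbb R$ is continuously differentiable, zero on $(-\infty,0]$, and strictly concave on $[0,\infty)$.*

*(B) The function $C$ is continuously differentiable, $C(0)=0$, $\lambda\equiv\inf C'>0$, and $C'$ grows at most polynomially.*

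*(C) The distribution function $F$ is real analytic on $\mathbb R$, with $F'>0$ and $F(0)=1/2$. For every $s$, $\mathbb E|u(s+\eta)|<\infty$.*

*(D) For every $\mu$ in its support,*
$$\lim_{s\to\infty}u'(s)<\delta\,\mathbb E\,u'(2\bar x+\mu+\eta)-\max_{[0,\bar x]}C'.\qquad\blacksquare$$

Part (D) says that a sated household prefers to keep a unit for tomorrow. It holds automatically if $u'$ is unbounded below.

**EXAMPLE.** Let $u(s)=-\beta\max\{s,0\}^2/2$ and $C(I)=\lambda I+\lambda_2I^2$, with $\beta,\lambda>0$ and $\lambda_2\ge0$, and let $\eta$ be centered normal. Assumption 1 holds. $\blacksquare$

### 2.3 Stochastic process for prices

Following Aguirregabiria (2022), prices have an observed persistent state $z_t$, such as the vector of regular prices. The remaining variation is transitory.

**ASSUMPTION 2.**

*(A) The state $z_t$ is a Markov chain on a finite set, with transition probabilities $Q(z'|z)>0$. Given its path, the price vectors are independent over time. The distribution of $p_t$ depends only on $z_t$, and its support is compact with nonempty interior in $\mathbb R^J$. Households know this process.*

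*(B) Given $z_1$, the process $(z_t,p_t)$ is independent of $(\omega,I_1)$. The shocks $\eta_t$ and $\varepsilon_t$ are i.i.d. over time, and independent of each other and of these variables.*

*(C) The distribution $\Pi(\cdot|z_1)$ of $(\omega,I_1)$ has compact support, on which $\gamma>0$. It is otherwise unrestricted.* $\blacksquare$

### 2.4 Consumer decision problem

Fix a type. Let $k$ be the stock after purchase and $n$ the quantity carried forward. The Bellman equation is
$$G(n,z)=-C(n)+\delta\sum_{z'}Q(z'|z)V(n,z'), \tag{3}$$
$$m(k,\nu,z)=\max_{0\le n\le k}\{u(k+\nu-n)+G(n,z)\}, \tag{4}$$
$$V(I,z)=\mathbb E\Big[\log\sum_{j=0}^J\exp\{\alpha(j)-\gamma p(j)+m(I+x_j,\nu,z)\}\,\Big|\,z\Big]. \tag{5}$$

Choose $\rho>0$ with $\delta e^{\rho\bar x}<1$, and $L_C$ with $C'(I)\le L_Ce^{\rho I}$. Equations (3)–(5) define a contraction on continuous functions with the norm $\sup e^{-\rho I}|V(I,z)|$. With $L=L_Ce^{\rho\bar x}/(1-\delta e^{\rho\bar x})$, the contraction preserves the property
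$$0\le V(I,z)-V(I',z)\le L(I'-I)e^{\rho I'}\qquad\text{for }I<I'. \tag{6}$$
The lower bound is preserved because $u$ and $G$ are nonincreasing, so a household with less stock can cut $c$ or $n$ at no loss. The upper bound is preserved because a household with more stock can carry the excess forward.

Hence the fixed point satisfies (6). The function $m$ is nonincreasing and locally Lipschitz in $k$, uniformly in $\nu$ and in the type. Also, $G(n',z)-G(n,z)\le-\lambda(n'-n)$ for $n<n'$. Because purchases are lumpy, $G$ need not be concave, and consumption may jump.

Let $n(k,\nu,z)$ be a maximizer in (4), and let $c(k,\nu,z)=k-n(k,\nu,z)$. Define the *log-odds*
$$a_t(j)=\alpha(j)+m(I_t+x_j,\nu_t,z_t)-m(I_t,\nu_t,z_t). \tag{7}$$
Option $j$ is chosen with the logit probability $\Lambda_j(a_t-\gamma p_t)$. Given $z_t$, neither the log-odds nor the consumption rule depends on $p_t$.

I omit the argument $z$ when it is fixed. Write $D(k,\nu)=m(k,\nu)-m(0,\nu)$. Choose $s_0\in(0,\bar x]$ with $u'(s_0)>-\lambda$, and put $h_0=-u(s_0)>0$. For $h\in[0,h_0)$, let $s(h)\in[0,s_0)$ solve $u(s(h))=-h$.

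**LEMMA 1.** *Under Assumptions 1 and 2:*

*(a) The function $n(k,\cdot)$ is nondecreasing, and one-to-one on the set where $0<n<k$. If $k\le\bar x$, then $c(k,\nu)=0$ for all large $\nu$.*

*(b) For all $k$ and $\nu$,*
$$D(k,\nu)=\int_{-\infty}^{\nu}\big[u'(\tau+c(k,\tau))-u'(\tau)\big]\,d\tau. \tag{8}$$

*(c) For $j\ge1$, the threshold $\bar\nu_j=\inf\{\nu:c(x_j,\nu)=0\}$ lies in $[s_0,\infty)$. The function $D(x_j,\cdot)$ is zero up to $-x_j$, strictly decreasing on $[-x_j,\bar\nu_j]$, and constant afterwards.*

*(d) Always $a_t\le\alpha$. For $h\in[0,h_0)$,*
$$a_t(J)\ge\alpha(J)-h\iff I_t+\bar x+\nu_t\le s(h). \tag{9}$$
*On this event, $a_t(J)=\alpha(J)+u(I_t+\bar x+\nu_t)$, and $I_{t+1}=0$ whatever is bought. If the event holds with $h=0$, then $a_t=\alpha$.*

*Proof.* I begin with two facts. If $n>0$ is optimal, a small reduction in $n$ cannot be profitable. Thus $u'(k+\nu-n)\le-\lambda$, and so
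$$n>0\ \Longrightarrow\ k+\nu-n>s_0. \tag{10}$$
Next, let $n$ be optimal at $(k,\nu)$ and $n'$ at $(k',\nu')$. Then
$$n<n'\le k\ \Longrightarrow\ k+\nu\le k'+\nu'. \tag{11}$$
Indeed, with $s=k+\nu$ and $s'=k'+\nu'$, optimality gives
$$u(s-n)-u(s-n')\ge G(n')-G(n)\ge u(s'-n)-u(s'-n').$$
Since $s'-n'>0$ by (10), strict concavity rules out $s>s'$.

(a) By (11), every selection $n(k,\cdot)$ is nondecreasing. Ties in (4) therefore occur for at most countably many $\nu$.

For a function $g$ and a point $I>0$, define the size of a concave kink by
$$K_g(I)=\max\Big\{0,\ \limsup_{\epsilon\downarrow0}\frac{2g(I)-g(I+\epsilon)-g(I-\epsilon)}{\epsilon}\Big\},$$
and let $K(I)=\max_zK_{V(\cdot,z)}(I)$. Then $K_G\le\delta K$. If consumption at $(k,\nu)$ is positive, it can absorb a small change in $k$, so $K_{m(\cdot,\nu)}(k)=0$. If it is zero, the change can be carried forward, so $K_{m(\cdot,\nu)}(k)\le\delta K(k)$.

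The log-sum in (5) is convex, and its gradient is a probability vector. The difference quotients are bounded. Fatou's lemma therefore gives $K(I)\le\delta\max_jK(I+x_j)$. By (6), $\sup e^{-\rho I}K(I)$ is finite. It is at most $\delta e^{\rho\bar x}$ times itself, so $K=0$.

Suppose that the same $n\in(0,k)$ is optimal at $\nu<\nu'$. Compare it with $n-\epsilon$ at $\nu$ and with $n+\epsilon$ at $\nu'$. This gives
$$K_G(n)\ge u'(k+\nu-n)-u'(k+\nu'-n),$$
which is positive by (10), a contradiction.

Finally, extra stock can be consumed at once, so $m(k',\nu)-m(k,\nu)\ge(k'-k)u'(k'+\nu)$ for $k<k'$. Hence every slope of $G$ on $[0,\bar x]$ is at least the right side of Assumption 1(D). Once $u'(\nu)$ is below that number, $c=0$ is the only optimum for $k\le\bar x$.

(b) By the envelope theorem (Milgrom and Segal, 2002), $m(k,\cdot)$ is locally Lipschitz with derivative $u'(\nu+c(k,\nu))$ almost everywhere. For $\nu\le-k$, both $m(k,\nu)$ and $m(0,\nu)$ equal $G(0)$.

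(c) The bounds on $\bar\nu_j$ follow from (10) and (a). The integrand in (8) is negative if $c>0$ and $\tau+c>0$, and zero otherwise. For $k=x_j$ and $\tau>-x_j$, we have $\tau+c>0$. This is immediate if $c=x_j$, and follows from (10) if $c<x_j$.

(d) Monotonicity of $m$ gives $a_t\le\alpha$. Put $k=I_t+\bar x$ and $s=k+\nu_t$. If $s\le s_0$, then (10) shows that nothing is carried forward after any purchase. Since $I_t+\nu_t\le0$, we obtain $a_t(j)=\alpha(j)+u(I_t+x_j+\nu_t)$ for every $j$.

It remains to show that $a_t(J)\le\alpha(J)-h_0$ when $s>s_0$. Because $I_t\le k-s_0$, it suffices to show that removing $s_0$ units from the stock $k$ raises $m$ by at least $h_0$. Let $n$ be optimal at $k$. If $n\ge s_0$, carrying $n-s_0$ gains at least $\lambda s_0\ge h_0$. If $n<s_0$, carrying nothing gains at least
$$u(s-s_0)-u(s-n)+\lambda n\ \ge\ -u(s_0-n)+\lambda n\ \ge\ h_0.$$
These inequalities use concavity and the bound $u'>-\lambda$ on $[0,s_0]$. $\blacksquare$

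## 3 Identification

The researcher knows the population distribution of $\{y_t,z_t,p_t:t=1,\dots,T\}$, and hence the price process. A *structure* is a list $(u,C,F,\delta,\Pi)$ that satisfies Assumptions 1 and 2. A feature is identified if it is the same in every structure that generates this distribution. The next assumption is needed only for the true structure.

**ASSUMPTION 3.** *For almost every type:*

*(A) For some $j\ge1$ and $z$, the event $0<c(x_j,\nu,z)<x_j$ has positive probability.*

*(B) For some $j\ge1$, the sum $\sum_{z'}Q(z'|z)[V(x_j,z')-V(0,z')]$ is not constant in $z$.* $\blacksquare$

Part (A) says that some package is sometimes partly consumed. Part (B) says that news about future prices changes the expected value of having a package in stock. Let $\bar r$ be the essential infimum over types of $\max_{j,z}\bar\nu_j(z)$. For $\nu<\bar r$, almost every household consumes out of some package in some price state. By Lemma 1(c), $\bar r>0$.

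**THEOREM.** *Suppose that Assumptions 1 to 3 hold and $T\ge7$.*

*(i) The discount factor $\delta$, the distribution $F$, and the storage costs $C(x_1),\dots,C(x_J)$ are identified. The utility function $u$ is identified on $(-\infty,\bar r]$.*

*(ii) If $c(\bar x,\cdot,z)$ is continuous for every $z$ and almost every type, then $C$ is identified on $[0,\bar x]$.*

*(iii) Among structures in which $u$ and $C$ are real analytic on $(0,\infty)$, the entire structure $(u,C,F,\delta,\Pi)$ is identified. The continuity condition in (ii) is not needed.*

*If $\delta$ is known, Assumption 3(B) can be dropped.* $\blacksquare$

The rest of this section proves the Theorem. Tildes refer to a second structure that generates the same data. From now on, $h_0$ is the smaller of its values in the two structures.

### 3.1 From purchase probabilities to log-odds

Fix a path $\mathbf z$ and a purchase sequence $\mathbf y$. Draw $(\omega,I_1)$ from $\Pi(\cdot|z_1)$, and draw the need shocks. Prescribe the purchases $\mathbf y$, and let consumption follow its optimal rule. Let $R_{\mathbf y,\mathbf z}$ be the resulting distribution of $(\gamma,a_1,\dots,a_T)$. It has compact support and does not depend on the realized prices. By Assumption 2,
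$$\mathbb P(\mathbf y\mid\mathbf z,\mathbf p)=\int\prod_{t=1}^T\Lambda_{y_t}(a_t-\gamma p_t)\,dR_{\mathbf y,\mathbf z}. \tag{12}$$

**PROPOSITION 1.** *Every $R_{\mathbf y,\mathbf z}$ is identified.*

*Proof.* Suppose that $\Delta=R_{\mathbf y,\mathbf z}-\tilde R_{\mathbf y,\mathbf z}$ is not zero. The integral in (12) against $\Delta$ is real analytic in $\mathbf p$. It vanishes on an open set, and so everywhere.

For $j\ne y_t$, put $v_{tj}=a_t(j)-a_t(y_t)$ and $w_{tj}=p_t(j)-p_t(y_t)$. These are invertible linear changes of variables in $\mathbb R^{JT}$. When all coordinates of $w$ are large, the integrand has the absolutely and uniformly convergent expansion
$$\prod_t\Big(1+\sum_{j\ne y_t}e^{v_{tj}-\gamma w_{tj}}\Big)^{-1}=\sum_{\ell\in\{0,1,\dots\}^{JT}}\beta_\ell\,e^{\ell\cdot v}e^{-\gamma\ell\cdot w}.$$
Each $\beta_\ell$ is a signed product of multinomial coefficients, so it is nonzero. The integral is therefore the Laplace transform of a signed measure. This measure is the sum over $\ell$ of the images of $\beta_\ell e^{\ell\cdot v}\Delta$ under the maps $(\gamma,v)\mapsto\gamma\ell$. By uniqueness of Laplace transforms, it is zero.

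Let $\gamma_0>0$ be the smallest value of $\gamma$ on the support of $\Delta$. Take $\ell$ whose coordinates have greatest common divisor one. Only its own term can charge the segment $\{\gamma\ell:\gamma_0\le\gamma<2\gamma_0\}$, because its integer multiples charge points farther out. Hence, for every Borel set $B\subset[\gamma_0,2\gamma_0)$,
$$\int 1\{\gamma\in B\}\,e^{\ell\cdot v}\,d\Delta=0.$$

Number the coordinates $1,\dots,JT$. Fix $\ell_1\ge1$, let $\ell_2$ range over $1,1+\ell_1,1+2\ell_1,\dots$, and let the other coordinates be arbitrary. By the Stone–Weierstrass theorem,
$$\int1\{\gamma\in B\}\,e^{\ell_1v_1}g(v_2,\dots,v_{JT})\,d\Delta=0$$
for every continuous $g$. Varying $\ell_1$ and applying the theorem again shows that $\Delta$ vanishes on $\{\gamma<2\gamma_0\}$. This contradicts the definition of $\gamma_0$. $\blacksquare$

In the rest of the proof, probabilities refer to prescribed purchases and a fixed path $\mathbf z$. Under these distributions, the need shocks remain i.i.d. and independent of $(\omega,I_1)$.

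### 3.2 Controlling for fixed effects and initial inventory

By (9), a household with inventory $I$ satisfies
$$\mathbb P\big(a(J)\ge\alpha(J)-h\mid\omega,I\big)=F\big(s(h)-\bar x-\mu-I\big),\qquad0\le h<h_0. \tag{13}$$
The value function does not appear in this expression. The next two lemmas show that such probabilities determine mixing distributions, and that $\alpha$ can be read from a tie.

**LEMMA 2.** *Let $\Delta$ be a finite signed measure with compact support in $\mathbb R^d$. If $\int\prod_{i=1}^dF(\tau_i-v_i)\,\Delta(dv)=0$ for all $\tau$ in a nonempty open set, then $\Delta=0$.*

*Proof.* The integral is analytic in $\tau$, so it vanishes everywhere. Differentiate once in each coordinate and take Fourier transforms. The characteristic function of $F$ is nonzero near the origin, so the transform of $\Delta$ vanishes there. That transform is entire, and hence zero. $\blacksquare$

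**LEMMA 3.** *Suppose that $\alpha(J)\le\bar\alpha$. Up to a null event,*
$$\{a_t=a_{t+1},\ a_t(J)>\bar\alpha-h_0\}=\{\alpha(J)>\bar\alpha-h_0,\ I_t+\bar x+\nu_t\le0,\ \bar x+\nu_{t+1}\le0\}.$$
*On this event, $a_t=\alpha$ and $I_{t+1}=I_{t+2}=0$.*

*Proof.* On the left event, $a_t(J)=a_{t+1}(J)>\alpha(J)-h_0$. Lemma 1(d) then gives $I_{t+1}=0$ and
$$u(I_t+\bar x+\nu_t)=u(\bar x+\nu_{t+1}).$$
The right side is independent of the left, given the type, and has no atom other than zero. So both sides are zero almost surely. The converse inclusion and the last statement follow from Lemma 1(d). $\blacksquare$

**PROPOSITION 2.** *Let $\Omega_0$ be a set of types with probability one in the true structure. There are a type $(\alpha,\gamma,\mu)\in\Omega_0$ and a type $(\alpha,\gamma,\tilde\mu)$ in the support of the second structure with the following property. Starting from zero inventory, they have the same distribution of log-odds over three periods, for all prescribed purchases and all paths of $z$.*

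*Proof.* Fix a value of $z_1$ with positive probability. By Lemma 1(d), the essential supremum $\bar\alpha$ of $\alpha(J)$ equals that of $a_1(J)$. It is therefore the same in both structures.

Prescribe no purchase in periods 1 to 4, and condition on the event of Lemma 3 with $t=1$. This event has positive probability and reveals $\alpha$. It also implies $I_3=I_4=I_5=0$. Condition further on $(\alpha,\gamma)$, and let $M$ and $\tilde M$ be the conditional distributions of $\mu$ in the two structures. They do not depend on $z_2,\dots,z_T$.

Put $\phi_h(\mu)=F(s(h)-\bar x-\mu)$. Let $g$ index the choices of $(y_5,y_6)$, of $(z_5,z_6,z_7)$, and of a rational rectangle for $(a_5,a_6,a_7)$. Let $\kappa_g(\mu)$ be the probability of that rectangle. Given the type, period 3, period 4 and the block of periods 5 to 7 are independent. By Proposition 1 and (13), for almost every $(\alpha,\gamma)$, the numbers
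$$\int\phi_h\,dM,\qquad\int\phi_h\phi_{h'}\,dM,\qquad\int\phi_h\phi_{h'}\kappa_g\,dM \tag{14}$$
equal their counterparts in the second structure. This holds for all $g$ and all rational $h,h'$, and by continuity for all $h,h'$. Fix such an $(\alpha,\gamma)$ for which $M$-almost every type is in $\Omega_0$ and $\tilde M$-almost every type is in the support of the second structure.

By Lemma 2, the $\phi_h$ span a dense subspace of $L^2(M)$, and the $\tilde\phi_h$ span a dense subspace of $L^2(\tilde M)$. Equality of the second family in (14) shows that $\phi_h\mapsto\tilde\phi_h$ extends to a unitary operator $\mathcal U$. The first family gives $\mathcal U1=1$. The third gives $\mathcal U(\kappa_g\psi)=\tilde\kappa_g\,\mathcal U\psi$ for every $\psi\in L^2(M)$. Consequently,
$$\int\kappa_{g_1}\cdots\kappa_{g_q}\,dM=\int\tilde\kappa_{g_1}\cdots\tilde\kappa_{g_q}\,d\tilde M$$
for all $g_1,\dots,g_q$.

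Thus the bounded sequences $\kappa=(\kappa_g)$ and $\tilde\kappa=(\tilde\kappa_g)$ have the same distribution. By Lusin's theorem, each map is continuous on a compact set of admissible values of $\mu$ with probability above one half. The two images have probability above one half under the common distribution, so they intersect. A common point gives the required types. $\blacksquare$

I take $\Omega_0$ to consist of the types in the support that satisfy Assumption 3 and $\max_{j,z}\bar\nu_j(z)\ge\bar r$. For part (ii) of the Theorem, they also satisfy its continuity condition. The next two subsections concern the resulting pair of types.

### 3.3 Needs, consumption and utility

Let $H(\tau)=F(\tau-\mu)$ and $\tilde H(\tau)=\tilde F(\tau-\tilde\mu)$. Say that inventories $(I,\tilde I)$ are *matched* if the two types, starting from them, have the same distribution of log-odds over two periods, for all prescribed purchases and all paths of $z$.

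**PROPOSITION 3.** *We have $F=\tilde F$ and $\mu=\tilde\mu$. For every $j\ge1$ and $z$:*

*(a) $D(x_j,\cdot)=\tilde D(x_j,\cdot)$, and $n(x_j,\cdot)=\tilde n(x_j,\cdot)$ almost everywhere.*

*(b) The pair $(I,I)$ is matched for $I=0$, for $I=x_j$, and for $I=n(x_j,\nu)$ with almost every $\nu$.*

*(c) $u=\tilde u$ on $(-\infty,\bar\nu_j]$.*

*Proof.* The map $\chi=\tilde H^{-1}\circ H$ is an increasing real-analytic bijection of $\mathbb R$. Represent the first-period needs of the two types as $\nu$ and $\chi(\nu)$, with $\nu\sim H$.

At zero inventory, $a(j)-\alpha(j)=D(x_j,\nu)$. The functions $D(x_j,\nu)$ and $\tilde D(x_j,\chi(\nu))$ are continuous and nonincreasing, and they have the same distribution. They are therefore equal.

By Lemma 1(c), their common value reveals $\nu$ when $-x_j<\nu<\bar\nu_j$. Below this interval, both types carry nothing forward after buying $j$. Above it, both carry $x_j$. Prescribe $j$ in the first period of Proposition 2, and condition on $a(j)$. It follows that $(0,0)$ and $(x_j,x_j)$ are matched, and that
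$$\big(n(x_j,\nu),\ \tilde n(x_j,\chi(\nu))\big)\ \text{ is matched for almost every }\nu. \tag{15}$$

For any matched pair, equation (13) gives
$$\chi\big(s(h)-\bar x-I\big)=\tilde s(h)-\bar x-\tilde I,\qquad0\le h<h_0. \tag{16}$$
Subtract the same equation for the pair $(0,0)$ to obtain
$$\chi(\tau-I)=\chi(\tau)-\tilde I. \tag{17}$$
This holds for $\tau$ in an interval, and so for every $\tau$ by analyticity. Hence $\chi'$ has period $I$.

By Assumption 3(A), Lemma 1(a) and (15), there are uncountably many such periods. A continuous function with uncountably many periods is constant, so $\chi$ is affine. The pair $(x_j,x_j)$ in (17) shows that its slope is one. Equation (16) with $h=I=\tilde I=0$ gives $\chi(-\bar x)=-\bar x$. Thus $\chi$ is the identity and $s(\cdot)=\tilde s(\cdot)$. The median normalization gives $\mu=\tilde\mu$ and $F=\tilde F$. Parts (a) and (b) follow.

For (c), put $e=u'-\tilde u'$ and $r(\tau)=\tau+c(x_j,\tau)$. Part (a) and equation (8) give
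$$e(r(\tau))=e(\tau)\quad\text{for almost every }\tau. \tag{18}$$
Since $e$ is continuous, $e(r(\tau-))=e(\tau)$ for every $\tau$, where $r(\tau-)$ is the left limit.

Let $r^*\ge0$ be the supremum of the numbers below which $e$ vanishes, and suppose that $r^*<\bar\nu_j$. Then $r(r^*-)>r^*$. Because $c(x_j,\cdot)$ is nonincreasing, $r$ can only jump downward. Also, $r(\tau)\to-\infty$ as $\tau\to-\infty$. Every number in $(r^*,r(r^*-))$ is therefore equal to $r(\tau-)$ for some $\tau<r^*$, namely the infimum of the points where $r$ exceeds it. So $e$ vanishes on this interval, contrary to the definition of $r^*$. $\blacksquare$

### 3.4 Discount factor and storage cost

Define the expected surplus from the opportunity to buy:
$$\Phi(I,z)=\mathbb E\Big[\log\sum_{j=0}^J\exp\{a(j)-\gamma p(j)\}\,\Big|\,I,z\Big].$$
As in Hotz and Miller (1993), $V(I,z)=\mathbb E\,m(I,\nu,z)+\Phi(I,z)$. If $(I,I)$ is matched, then $\Phi(I,\cdot)=\tilde\Phi(I,\cdot)$.

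For $I\le\bar x$, Lemma 1(a) shows that $D(I,\nu,z)$ equals $G(I,z)-G(0,z)$ for large $\nu$. Write $D(I,\infty,z)$ for this value. Equation (3) becomes
$$D(I,\infty,z)=-C(I)+\delta\sum_{z'}Q(z'|z)\Big[\mathbb E\,D(I,\nu,z')+\Phi(I,z')-\Phi(0,z')\Big]. \tag{19}$$
The term in brackets is $V(I,z')-V(0,z')$. Once $D$ and $\Phi$ are known, this equation is linear in $\delta$ and $C(I)$.

**Proof of part (i) of the Theorem.** Take $I=x_j$. By Proposition 3, every term of (19) other than $\delta$ and $C(x_j)$ is the same in the two structures. By Assumption 3(B), the sum varies with $z$ for some $j$. Differencing across $z$ gives $\delta=\tilde\delta$. This is the only use of that assumption. Equation (19) then gives $C(x_j)=\tilde C(x_j)$ for every $j$. The claims about $F$ and $u$ are in Proposition 3. $\blacksquare$

For other inventory levels, I use the third period of Proposition 2.

**PROPOSITION 4.** *Let $I\le\bar x$, and let $(I,I)$ be matched. Suppose that $u=\tilde u$ on $(-\infty,\tau+c(I,\tau,z)]$ for every $\tau$ and $z$ with $c(I,\tau,z)>0$. Then $C(I)=\tilde C(I)$.*

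*Proof.* Start both types at inventory $I$ in state $z$, and prescribe no purchase. Apply (13) in the following period:
$$\mathbb E\,H\big(s(h)-\bar x-n(I,\nu,z)\big)=\mathbb E\,H\big(s(h)-\bar x-\tilde n(I,\nu,z)\big),\qquad0\le h<h_0.$$
By Lemma 2, $n(I,\nu,z)$ and $\tilde n(I,\nu,z)$ have the same distribution. Both are nondecreasing in $\nu$, so they agree almost everywhere.

The integrands in (8) then agree. They are zero where consumption is zero, and equal by hypothesis elsewhere. Hence $D(I,\cdot,z)=\tilde D(I,\cdot,z)$ for every $z$, and (19) gives the result. $\blacksquare$

**Proof of part (ii) of the Theorem.** Fix $z$. The function $r(\tau)=\tau+c(\bar x,\tau)$ is continuous, and its range on $(-\infty,\bar\nu_J]$ is an interval $(-\infty,r_{\max}]$. By (18) and Proposition 3(c), $u=\tilde u$ on this interval.

Let $I\le\bar x$ and $n=n(I,\tau)<I$. By continuity, each $n'\in(n,I]$ equals $n(\bar x,\tau')$ for some $\tau'\le\bar\nu_J$. By (11),
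$$\tau+c(I,\tau)=I+\tau-n\le r(\tau')+(n'-n).$$
Letting $n'\downarrow n$ gives $\tau+c(I,\tau)\le r_{\max}$. Since $z$ was arbitrary, the condition on $u$ in Proposition 4 holds.

By Proposition 3(b) and continuity, the levels $I$ for which $(I,I)$ is matched are dense in $[0,\bar x]$. Thus $C=\tilde C$ on that interval. $\blacksquare$

### 3.5 Distribution of fixed effects and initial inventories

**Proof of part (iii) of the Theorem.** By Proposition 3(c), $u$ and $\tilde u$ agree on an open subinterval of $(0,\infty)$. By analyticity, they agree everywhere. Proposition 4 then applies to every matched level in $[0,\bar x]$. There are uncountably many of these in $(0,\bar x)$, by Assumption 3(A), Lemma 1(a) and Proposition 3(b). Analyticity gives $C=\tilde C$.

The two structures now share $(u,C,F,\delta)$. They therefore imply the same distribution of log-odds given $(\omega,I_1)$. Fix $z_1$, and suppose that $\Delta=\Pi(\cdot|z_1)-\tilde\Pi(\cdot|z_1)$ is not zero. Let $\bar\alpha$ be the largest value of $\alpha(J)$ on the support of $\Delta$.

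Let $B$ be a Borel set of values of $(\alpha,\gamma)$ with $\alpha(J)>\bar\alpha-h_0$. Prescribe no purchases, and consider the event
$$a_3=a_4,\qquad(a_3,\gamma)\in B,\qquad a_1(J)\ge a_3(J)-h,\qquad a_2(J)\ge a_3(J)-h'.$$
By Proposition 1, its probability is the same in the two structures. Lemma 3 applies to every point in the support of $\Delta$, and gives $a_3=\alpha$ on this event. Using Lemma 1(d) in periods 1 and 2, we obtain
$$\int1\{(\alpha,\gamma)\in B\}\,F\big(s(h)-\bar x-\mu-I_1\big)\,F\big(s(h')-\bar x-\mu\big)\,F(-\bar x-\mu)^2\,d\Delta=0$$
for all $h,h'\in[0,h_0)$.

Apply Lemma 2 in the two variables $(\mu+I_1,\mu)$. The weight $F(-\bar x-\mu)^2$ is positive and $B$ is arbitrary, so $\Delta$ vanishes on $\{\alpha(J)>\bar\alpha-h_0\}$. This contradicts the definition of $\bar\alpha$. $\blacksquare$

## 4 Estimation

### 4.1 Estimation of the structure

The proof relies on events that may be rare, but an estimator can use the whole sample. Write $\theta=(u,C,F,\delta)$. Let $P(\mathbf y\mid\mathbf z,\mathbf p;\theta,\omega,I_1)$ be the probability of a purchase history, with the need shocks integrated out. For a random sample of $N$ households, the mixture log-likelihood of Kiefer and Wolfowitz (1956) is
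$$\mathcal L_N(\theta,\Pi)=\frac1N\sum_{i=1}^N\log\int P(\mathbf y_i\mid\mathbf z_i,\mathbf p_i;\theta,\omega,I_1)\,d\Pi(\omega,I_1|z_{i1}).$$

**COROLLARY 1.** *Assume the conditions of part (iii) of the Theorem. Let $\theta$ range over a compact metric space, and $\Pi$ over all distributions on a fixed compact set. Suppose that these candidates are structures with $u$ and $C$ analytic on $(0,\infty)$, that they include the truth, and that $P$ is jointly continuous in $(\mathbf p,\theta,\omega,I_1)$. Then a maximizer of $\mathcal L_N$ is consistent as $N\to\infty$ with $T$ fixed, where $\Pi$ has the topology of weak convergence.*

*Proof.* The parameter space is compact. The integrated probability is continuous and bounded away from zero, so $\mathcal L_N$ converges uniformly to its expectation. By the information inequality and the Theorem, the truth is the unique maximizer of the limit. $\blacksquare$

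Unlike the conditional likelihood of Aguirregabiria (2022), this criterion requires solving the dynamic program.

### 4.2 Counterfactual experiments for aggregate demand

Suppose that at date 1 the price process is replaced by another bounded, exogenous Markov process known to households. Examples are a permanent tax, a change in the frequency of promotions, and a move to constant prices.

**COROLLARY 2.** *Under the conditions of part (iii) of the Theorem, the joint distribution of purchases, consumption and inventories is identified at every horizon, under the observed and the new price process. So is the distribution across households of the change in expected discounted utility, measured in money.*

*Proof.* The identified primitives determine the decision rules and the value of every type under either process. Dividing the change in value by $\gamma$ converts it into money. Integrating over $\Pi$ gives the distributions. The normalizations in Section 2.2 affect neither decisions nor changes in value. $\blacksquare$

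In particular, the data identify the response of demand to a permanent price change. They also identify how much of the response to a promotion is additional consumption.

## 5 Conclusions

Under Assumptions 1 to 3 and analyticity of utility and storage costs, seven periods of purchases and prices identify a stockpiling model with unobserved inventory, endogenous consumption and fixed effects. The distribution of initial inventories is recovered together with the other primitives. Several questions remain open.

First, the argument uses continuous price variation for every option. It would be useful to know what two-point promotions identify, and what is lost when several units are sold at one unit price.

Second, the ceiling on marginal utility is what reveals tastes. The result does not cover utility functions that are strictly concave everywhere.

Third, storage costs and the discount factor can vary only with observed characteristics. Unobserved heterogeneity in these primitives, and brand switching costs, would require new arguments.

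Fourth, the proof uses analytic continuation and gives no rate of convergence. The precision with which long-run elasticities can be estimated in this model is unknown.
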